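# A Sharp Identifiability Threshold for Sparse Polynomial Ordinary Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

A differential equation learned from one trajectory can be trusted only if no other candidate explains the same data. Casolo, Becker and Kilbertus showed that for random sparse *linear* systems in $n$ variables, this property has a sharp threshold at $\ln n$ terms per equation. We extend their theorem to polynomial systems of every fixed degree $D$ and strengthen its conclusion. Above the threshold, an arbitrarily short trajectory identifies the system within any prescribed countable library of analytic functions, and in particular among polynomial systems of all degrees. We also determine the limiting probability in the critical window. For $D\ge2$ we find the exact number of trajectories needed down to $(1+\varepsilon)\ln n/(D+1)$ terms per equation. Finally, we show that in the nonlinear case the logarithm comes only from empty equations. With exactly $k$ terms in every equation, the limiting failure probability is exponentially small in $k$, whereas linear systems with bounded $k$ are unidentifiable with high probability.

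## 1 Introduction and related work

Methods such as SINDy (Brunton et al., 2016) learn an ordinary differential equation (ODE) by selecting a few terms from a large library of functions. A perfect fit reveals the true law only if no other combination of library terms produces the observed trajectory. This is the problem of identifiability.

For linear systems $\dot x=Ax$, almost every dense matrix is identifiable from one trajectory (Stanhope et al., 2014; Qiu et al., 2022). Casolo et al. (2025, Lemma 3) considered matrices whose entries vanish independently with probability $p$ and are continuous otherwise. They proved that $A$ is identifiable among linear systems with probability tending to one if $(1-p)n-\ln n\to\infty$, and tending to zero if $(1-p)n-\ln n\to-\infty$. Later work on such matrices treats repeated eigenvalues (Shimura, 2026) and diagonalizability (Zhang et al., 2026) in the critical window, and systems with inputs (Ulusarslan et al., 2026). In all of this work the model is linear.

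For nonlinear systems, identifiability means that no nonzero candidate function vanishes on the trajectory (Scholl et al., 2023). Shumaylov et al. (2025) relate this condition to chaos. Boullé et al. (2026) prove that, for a fixed analytic system and library, either almost every experiment identifies the system or none does. Their law leaves open which alternative holds. Theorems in the tradition of Jouanolou (1979) exclude algebraic solutions for generic vector fields with all monomials present. To our knowledge, no sparsity threshold was known for any degree $D\ge2$.

**Contributions.**

1. Theorem 1 gives the threshold and its critical window for every degree. For $D=1$ it contains the theorem of Casolo et al., with linear competitors replaced by an arbitrary analytic library.
2. Theorem 2 shows that, for $D\ge2$, the required number of terms does not grow with $n$ when all equations have the same number of terms.
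3. Theorem 3 determines all polynomial relations along a trajectory, and the exact number of trajectories needed, well below the threshold.

We use several classical ideas. Our Wronskians are extactic polynomials (Pereira, 2001). Excluding first integrals by nonresonance along a special solution goes back to Poincaré, Yoshida (1983), Furta (1996) and Shi (2007). Lemma 4 is a variant of the theorem of Ostrowski (1946) on integrals. Treating structured and spread kernel vectors separately is standard for sparse random matrices (e.g., Costello and Vu, 2008). The new steps are a combinatorial condition on the support that forces nonresonance and excludes poles, and the proof that random supports contain a large subsystem satisfying it.

## 2 Background and problem setting

Fix $D\ge1$. There are $N=\binom{n+D}{D}-1$ exponents $\alpha\in\mathbb N^n$ with $1\le|\alpha|\le D$. A *support* $S=(S_1,\dots,S_n)$ assigns a set of such exponents to each equation. We study

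$$\dot x_i=f_i(x)=\sum_{\alpha\in S_i}a_{i\alpha}x^\alpha,\qquad x(0)=x_0 .$$

If $S_i=\emptyset$, equation $i$ is *empty* and $x_i$ is *frozen*. The other variables are *moving*. We write $Z$ for the number of empty equations, $S^{\rm top}$ for the part of $S$ of degree exactly $D$, and $L=\sum_if_i\partial_i$. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

**Discussion of assumptions and limitations.** As in Casolo et al., the full state is observed without noise on a time interval of positive length. The interval may be arbitrarily short, so finite-time blow-up is harmless. We study uniqueness and make no claim about numerical conditioning.

**Main goal.** We ask for which random supports one trajectory determines $f$, and how many trajectories are needed when one is not enough.

**Definition 1 (sparse-continuous polynomial ensemble).** Each exponent belongs to each $S_i$ independently with probability $1-p$. The coefficients are independent and absolutely continuous, and are independent of $S$. The mean number of terms per equation is $d=(1-p)N$.

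For $D=1$ this is the ensemble of Casolo et al.

**Definition 2 (identifiability).** Let $\Phi_D$ be the set of the $N$ monomials above. A *library* is a countable set $\Phi\supseteq\Phi_D$ of real-analytic functions on $\mathbb R^n$. The system $f$ is *identifiable in $\Phi$* from given trajectories if no other vector field with components in $\operatorname{span}\Phi$ has them as solutions. Equivalently, no nonzero function in $\operatorname{span}\Phi$ vanishes on all of them. We call $f$ *globally unidentifiable* if no single trajectory identifies it in $\Phi_D$.

**Definition 3.** A support is *universally identifiable* if, for every library $\Phi$ and almost every $(a,x_0)$, the trajectory from $x_0$ identifies $f$ in $\Phi$. It is *exploring* if, for almost every $(a,x_0)$, no nonzero polynomial in the moving variables vanishes on that trajectory.

**Remarks.** Spans consist of finite linear combinations, and the exceptional null set may depend on $\Phi$. Universal identifiability is stronger than the usual notion even for $D=1$. For instance, if $A$ has zero diagonal, then $\det(x,Ax,\dots,A^{n-1}x)$ is conserved. Such a system may be identifiable among linear systems, but it is never identifiable among polynomial ones.

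Put $\operatorname{Wr}(\phi_1,\dots,\phi_r)=\det(L^{j-1}\phi_l)_{j,l\le r}$. Let $\operatorname{Wr}_E(a,x)$ be this determinant for the monomials of degree $0,\dots,E$ in the moving variables.

**Lemma 1.**

(a) *$S$ is exploring if and only if $\operatorname{Wr}_E$ is a nonzero polynomial for every $E$. In particular, adding terms to nonempty equations preserves the property.*

(b) *If $S^{\rm top}$ is exploring and has no empty equation, then $S$ is universally identifiable.*

Proofs not given in the main text are in Appendix A.

## 3 System-level identifiability

Let $\mathcal O$ be the event that some equation is empty, or that $D=1$ and some variable occurs in no equation.

**Theorem 1 (sharp threshold in every degree).** *Fix $D\ge1$ and let $p=p(n)$ be arbitrary. W.h.p., $S$ is universally identifiable if and only if $\mathcal O$ does not occur. If $d-\ln n\to c\in[-\infty,\infty]$, then*

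$$P(S\text{ is universally identifiable})\longrightarrow\begin{cases}\exp(-2e^{-c}),&D=1,\\ \exp(-e^{-c}),&D\ge2.\end{cases}$$

*For $D\ge2$, the probability of global unidentifiability tends to $1-\exp(-e^{-c})$. For $D=1$, it tends to $1$ if $c=-\infty$ and to $0$ if $c=\infty$.*

For $D\ge2$ there is therefore, w.h.p., no intermediate case. Either every trajectory fails in the smallest library, or almost every trajectory succeeds in any given library.

The threshold has the same location in all degrees. The next result shows that linear and nonlinear systems nevertheless differ once empty equations are excluded.

**Theorem 2 (a fixed number of terms per equation).** *Let the $S_i$ be independent uniform $k$-subsets of the $N$ exponents.*

(a) *For $D\ge2$ there are $k_0$ and $\sigma>0$, depending only on $D$, such that for every fixed $k\ge k_0$,*
$$\liminf_{n\to\infty}P(S\text{ is universally identifiable})\ge1-e^{-\sigma k}.$$
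*If $k\to\infty$, however slowly, then $S$ is universally identifiable w.h.p.*

(b) *For $D=1$ and $k\le(1-\varepsilon)\ln n$ with fixed $\varepsilon>0$, the system is globally unidentifiable w.h.p.*

The proofs start from a spectral fact. The digraph of a matrix $M$ has an arc $i\to j$ when $M_{ij}\ne0$.

**Lemma 2.** *Let $M\in\mathbb C^{m\times m}$ have a strongly connected digraph and a nonzero diagonal entry. For almost every complex $C=\operatorname{diag}(c_1,\dots,c_m)$, the nonzero eigenvalues of $CM$, listed with multiplicity, are linearly independent over $\mathbb Q$.*

*Proof.* We first show that $\Delta(c)=\det(I-CM)$ is irreducible. This is known (see Al Ahmadieh, 2023), and we include a short argument. With $G=M(I-CM)^{-1}=\sum_{\ell\ge0}M(CM)^\ell$, we have

$$\partial_{c_i}\partial_{c_j}\log\Delta=-G_{ij}G_{ji}.$$

For $i\ne j$, a shortest path from $i$ to $j$ is determined by its set of interior vertices. Its monomial in $G_{ij}$ cannot cancel, so $G_{ij}\ne0$. Since $\Delta$ has degree at most one in each variable, the factors of a nontrivial factorization would involve disjoint sets of variables. Some mixed derivative of $\log\Delta$ would then vanish, a contradiction.

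Let $r=\deg\Delta$ and $\psi(z)=z^r\Delta(c/z)$, so that $\det(zI-CM)=z^{m-r}\psi(z)$. The polynomial $\psi$ is monic in $z$ and is the homogenization of $\Delta$. By Gauss's lemma it is irreducible over $\mathbb C(c)$. Let $\mu_1,\dots,\mu_r$ be its roots.

Assume $M_{11}\ne0$. Extend the non-Archimedean absolute value $|g|=2^{\deg_{c_1}g}$ from $\mathbb C(c)$ to the splitting field. The coefficients of $\psi$ have absolute value at most $2$, so $\prod_j\max(1,|\mu_j|)\le2$ by multiplicativity of the Gauss norm. Also $|\sum_j\mu_j|=|\operatorname{tr}CM|=2$. Hence one root has absolute value $2$, and all others have absolute value at most $1$.

Suppose $\sum_j\nu_j\mu_j=0$ with $0\ne\nu\in\mathbb Z^r$. The Galois group is transitive, so after conjugating we may assume that the large root has a nonzero coefficient. This contradicts the ultrametric inequality. Thus $\prod_\pi\sum_j\nu_j\mu_{\pi(j)}$, with the product over all permutations, is a nonzero polynomial in $c$. It remains to avoid the zeros of these countably many polynomials. ∎

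For $D\ge2$ we apply Lemma 2 to a well-connected part of the system and then attach the other equations. The following property is preserved at each attachment.

**Definition 4 (rigidity).** Let $F\supseteq\mathbb C$ be a field. An $F$-linear derivation $L$ of $F[x]$ is *rigid* if every $R\in F(x)$ satisfies:

- (R1) if $LR=0$, then $R\in F$;
- (R2) if $LR\in F[x]$, then $R\in F[x]$.

A *subsystem on $W\subseteq[n]$* keeps, for each $i\in W$, some terms of degree $D$ that involve only the variables $x_W$. Each kept term has as coefficient either $1$ or its own indeterminate. The subsystem is rigid if its derivation of $F[x_W]$ is rigid, where $F$ is generated over $\mathbb C$ by these indeterminates.

**Definition 5 (core).** Consider a subsystem on $V$ with $|V|=m\ge2$, term sets $S'_i$, and all coefficients indeterminate. Let $H_i=\operatorname{span}_{\mathbb C}\{\alpha-\beta:\alpha,\beta\in S'_i\}$. Draw an arc $i\to j$ if $\alpha_j$ is not constant over $\alpha\in S'_i$. The subsystem is a *core* if:

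- (C1) some matrix with $i$-th row in $H_i$ for all $i$ has rank $m-1$;
- (C2) the digraph is strongly connected and has a loop;
- (C3) every $S'_i$ contains an exponent $\alpha$ with $\alpha_i=0$.

**Lemma 3.** *For $D\ge2$, every core is rigid.*

**Lemma 4.** *Let $L$ be rigid on $F[x]$, and let $h_1,\dots,h_r\in F[x]$ be linearly independent modulo $LF[x]$. Then the extension to $F[x,y_1,\dots,y_r]$ given by $Ly_j=h_j$ is rigid. If all $Lx_i$ are forms of degree $D$, the hypothesis holds for any distinct monomials of degree at most $D$ that occur in no $Lx_i$.*

Call a monomial *regular* if it is a product of $D$ distinct variables.

**Lemma 5.** *For $D\ge2$ there is $\sigma'>0$ such that the following holds for every sufficiently large fixed even $K$. Let $B\subseteq[n]$ with $|B|\le n^{D/(D+1)}$, and give each equation outside $B$ a list of $2K$ independent uniform regular monomials. With probability at least $1-e^{-\sigma'K}-o(1)$, uniformly in $B$, these terms contain a rigid subsystem on $[n]\setminus B$.*

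## 4 Trajectory-level identifiability

Below the threshold, each trajectory lies in the affine subspace on which the frozen variables keep their initial values. The support is exploring exactly when almost every trajectory is Zariski dense in that subspace. This remains true far below $\ln n$.

**Theorem 3.** *Fix $D\ge2$ and $\varepsilon>0$, and consider the ensemble of Definition 1.*

(a) *If $d\ge\frac{1+\varepsilon}{D+1}\ln n$, then w.h.p. $S$ is exploring. In that case*
$$\tau=\max\Big\{1,\binom{Z+D}{D}-1\Big\}$$
*trajectories with independent absolutely continuous initial conditions almost surely identify $f$ in $\Phi_D$, and no smaller collection of trajectories does.*

(b) *If $1\le d\le\frac{1-\varepsilon}{D+1}\ln n$, then w.h.p. $S$ is not exploring.*

In the window $d=\ln n+c+o(1)$, the variable $Z$ is asymptotically Poisson with mean $e^{-c}$, which gives the limit law of $\tau$.

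Equations with very few terms are not covered by Lemma 5. We handle them by letting their variables move slowly, which leads to the following criterion.

**Lemma 6.** *Suppose $S$ contains a rigid subsystem on $W$. For each nonempty equation $u\notin W$, choose one of its monomials, and let $h_u$ be the result of setting all variables outside $W$ equal to $1$. If the $h_u$ are distinct and do not occur in the subsystem, then $S$ is exploring.*

## 5 Conclusion

The threshold of $\ln n$ terms per equation holds in every degree, and above it one trajectory suffices in any prescribed analytic library. For nonlinear systems, empty equations are the only obstruction near the threshold.

Two questions remain open. We do not know whether the probability in Theorem 2(a) tends to one for fixed $k$. Our argument needs an equation that involves its own variable, and for fixed $k$ there is none with positive limiting probability. We have also not optimized $k_0$, and do not know the smallest number of terms that suffices.

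## A Theoretical results

We use two forms of the Wronskian criterion. Analytic functions on an interval are linearly dependent if and only if their Wronskian vanishes identically. Elements of a differential field are linearly dependent over its constants if and only if their Wronskian is zero (van der Put and Singer, 2003, Chapter 1).

### A.1 Proof of Lemma 1

Along a trajectory, $\operatorname{Wr}(\phi_1,\dots,\phi_r)$ is the ordinary Wronskian of the analytic functions $\phi_l(x(t))$.

(a) If all $\operatorname{Wr}_E$ are nonzero, then almost every $(a,x_0)$ avoids all their zeros, so $S$ is exploring. If some $\operatorname{Wr}_E$ is zero, every trajectory satisfies a relation of degree at most $E$ in the moving variables. The last assertion follows by setting the added coefficients to zero.

(b) Take a finite-dimensional space of analytic functions on $\mathbb R^n$. Choose a basis $\phi_1,\dots,\phi_r$ adapted to the filtration by order of vanishing at $0$. The lowest-order Taylor forms $\phi^0_1,\dots,\phi^0_r$ are then linearly independent.

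Set all coefficients outside $S^{\rm top}$ to zero. Since $S^{\rm top}$ is exploring and all its variables move, $\operatorname{Wr}(\phi_1^0,\dots,\phi_r^0)\ne0$. Now $L$ raises degrees by exactly $D-1$, so this polynomial is the lowest-order Taylor form in $x$ of $\operatorname{Wr}(\phi_1,\dots,\phi_r)$.

Hence $\operatorname{Wr}(\phi_1,\dots,\phi_r)$, formed with the full support, is a nonzero analytic function of $(a,x)$, and its zero set is null. Apply this to the spans of the countably many finite subsets of $\Phi$. ∎

### A.2 Proof of Lemma 3

Let $a$ be the coefficient vector of the core, $f_a$ its vector field, and $F=\mathbb C(a)$. Let $\mathbf 1$ be the all-ones vector, and consider the affine space $\mathcal A=\{a:f_a(\mathbf 1)=\mathbf 1\}$. Using (C3), choose in each equation $i$ one term not involving $x_i$. Let $a^*\in\mathcal A$ equal $1$ on these terms and $0$ elsewhere.

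**Step 1: a nonresonant invariant line.** Let $M$ be a generic matrix with rows in the $H_i$. It has rank $m-1$, satisfies $M\mathbf 1=0$, and has the digraph of Definition 5. Its adjugate is $\mathbf 1w^\top$ with $w\ne0$. The coefficient of $z$ in $\det(zI-CM)$ is therefore $\pm\sum_iw_i\prod_{j\ne i}c_j$, which is a nonzero polynomial. By Lemma 2 we can fix $C$ such that $CM$ has the simple eigenvalue $0$ and $m-1$ further eigenvalues that are independent over $\mathbb Q$.

Write row $i$ of $CM$ as $\sum_{\alpha\in S_i'}b_{i\alpha}\alpha$ with $\sum_\alpha b_{i\alpha}=0$. For $a=b+\rho a^*$ we have $f_a(\mathbf 1)=\rho\mathbf 1$. The Jacobian at $\mathbf 1$ equals $CM$ when $\rho=0$, and by Euler's identity it has the eigenvalue $D\rho$. For small $\rho$, its other eigenvalues $\mu_2(\rho),\dots,\mu_m(\rho)$ are analytic in $\rho$.

No nontrivial integer combination of $\rho,\mu_2(\rho),\dots,\mu_m(\rho)$ vanishes identically, because setting $\rho=0$ forces the coefficients of the $\mu_j$ to be zero. Choose a small $\rho\ne0$ at which none of these combinations vanishes, and put $a^0=b/\rho+a^*\in\mathcal A$. The Jacobian of $f_{a^0}$ at $\mathbf 1$ has eigenvalues $D,\lambda_2,\dots,\lambda_m$, where

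$$1,\lambda_2,\dots,\lambda_m\ \text{ are linearly independent over }\mathbb Q.\tag{1}$$

In particular, the eigenvalues are distinct and none equals $1$. The implicit function theorem gives a holomorphic $u(a)$ near $a^0$ with $f_a(u(a))=u(a)$, and $u(a)=\mathbf 1$ for $a\in\mathcal A$ near $a^0$.

Let $\mathbb K\supseteq F$ be the field of meromorphic germs at $a^0$. The Jacobian at $u$ is diagonalizable over $\mathbb K$, and $u$ is an eigenvector with eigenvalue $D$. Its other eigenvalues, again written $\lambda_j$, satisfy (1), as evaluation at $a^0$ shows.

Let $\xi_1,\dots,\xi_m$ be the coordinates in an eigenbasis beginning with $u$, and put $\xi'=(\xi_2,\dots,\xi_m)$. Taylor expansion at $\xi_1u$ gives

$$\tilde L:=\xi_1^{1-D}L=\xi_1\partial_{\xi_1}+\sum_{j\ge2}\lambda_j\xi_j\partial_{\xi_j}+\xi_1^{1-D}\sum_{j\ge1}g_j\partial_{\xi_j},\tag{2}$$

where the polynomials $g_j$ have order at least two in $\xi'$.

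**Step 2: series expansion.** Order $\mathbb Z^m$ lexicographically by $(\nu_2+\dots+\nu_m,\nu_2,\dots,\nu_m,\nu_1)$. The series $\sum_\nu R_\nu\xi^\nu$ over $\mathbb K$ with well-ordered support form a field containing $\mathbb K(\xi)$, and derivatives act on them termwise.

The diagonal part of (2) multiplies $\xi^\nu$ by $\nu_1+\sum_{j\ge2}\lambda_j\nu_j$, which by (1) is nonzero for $\nu\ne0$. The last sum in (2) strictly increases exponents.

Suppose $R\in F(x)$ is nonconstant. Its expansion has a least nonzero exponent, and that exponent survives in $\tilde LR$. This proves (R1).

Now suppose $LR\in F[x]$, and write $R=P/Q$ with $P,Q$ coprime in $F[x]$. Call $\nu$ *polar* if $\nu_j<0$ for some $j\ge2$. The operator $\tilde L$ creates no polar exponent from a nonpolar one. If $R$ had a polar exponent, the least one would thus survive in $\tilde LR\in\mathbb K[\xi_1^{\pm1},\xi']$, which is impossible. Hence $R\in\mathbb K((\xi_1))[[\xi']]$.

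So $Q$ divides $P$ in this power series ring. By faithful flatness of completion, $Q$ also divides $P$ in the localization of $\mathbb K((\xi_1))[\xi']$ at $\xi'=0$. Coprimality is preserved by localization and by field extension, so $Q$ is a unit of this local ring. That is,

$$Q(\xi_1u)\ne0\quad\text{in }\mathbb K[\xi_1].\tag{3}$$

**Step 3: the denominator is constant.** From $Q\,LP-P\,LQ=Q^2LR$ we get $Q\mid LQ$. Normalize $Q$ to lie in $\mathbb C[a,x]$ and be primitive over $\mathbb C[a]$. Gauss's lemma then gives $LQ=\kappa Q$ with $\kappa\in\mathbb C[a,x]$.

Comparing highest and lowest degrees shows that $\kappa$ is zero or is homogeneous of degree $1$ in $a$ and of degree $D-1$ in $x$. Each $x$-homogeneous component of $Q$ therefore satisfies the same equation. The ratio of two nonzero components would violate (R1), so $Q$ is homogeneous in $x$, say of degree $q$.

Write $\kappa=\sum a_{i\alpha}\kappa_{i\alpha}(x)$. If $Q^+$ is the leading coefficient of $Q$ as a polynomial in $a_{i\alpha}$, then $x^\alpha\partial_iQ^+=\kappa_{i\alpha}Q^+$. When $\alpha_i=0$, the left side has smaller degree in $x_i$ than $Q^+$, so $\kappa_{i\alpha}=0$. Consequently $\kappa(a^*,x)=0$.

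On the other hand, $f_a(u)=u$ and Euler's identity give $(LQ)(u)=qQ(u)$. By (3) and homogeneity, $Q(u)\ne0$ in $\mathbb K$. Hence $\kappa(a,u(a))=q$ near $a^0$. It follows that $\kappa(a,\mathbf 1)=q$ on an open subset of $\mathcal A$, and so on all of $\mathcal A$. Taking $a=a^*$ yields $q=0$, which proves (R2). ∎

### A.3 Proof of Lemma 4

First adjoin one variable $y$ with $Ly=h=h_1$. By (R2), $h\notin LF(x)$.

Suppose $LR\in F[x,y]$. Write $R=P/Q$ in lowest terms in $F(x)[y]$, with $Q$ monic of degree $e$. Then $Q\mid LQ$ and $\deg_yLQ<e$, so $LQ=0$. If $e\ge1$, the coefficient $Q_{e-1}$ of $y^{e-1}$ satisfies $eh+LQ_{e-1}=0$, which is impossible. Thus $R=\sum_{j=0}^sR_jy^j$ with $R_j\in F(x)$, and

$$LR=\sum_j\big(LR_j+(j+1)hR_{j+1}\big)y^j .$$

Downward induction using (R2) gives $R_j\in F[x]$ for all $j$. This is (R2) for the extension.

Suppose moreover that $LR\in F[x]$ and $R_s\ne0$. If $s\ge1$, then $LR_s=0$, so $R_s\in F$. If $s\ge2$, then also $LR_{s-1}+shR_s=0$, which is impossible. Hence $R=R_1y+R_0$ with $R_1\in F$, and $LR=R_1h+LR_0$.

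If $LR=0$, this forces $R_1=0$ and $R_0\in F$, proving (R1). The same formula shows that $h_2,\dots,h_r$ remain independent modulo $LF[x,y]$. Induction on $r$ proves the first assertion.

For the second, suppose a linear combination of the given monomials equals $LP$. The homogeneous components of $P$ of degree at least two are mapped to degrees above $D$. They are therefore killed by $L$, and vanish by (R1). So the combination lies in the span of the $Lx_i$. None of its monomials occurs there, so it is trivial. ∎

### A.4 Proof of Lemma 5

Give the equations in $B$ auxiliary independent lists as well; these will not enter the subsystem. Split every list into two batches of size $K$. Unless stated otherwise, "term" means a term of the first batch.

Identify a regular monomial with a $D$-set $\alpha\subseteq[n]$ and with its indicator vector. A term $\alpha$ of equation $i$ has $D+1$ *slots*, filled by its *owner* $i$ and by the elements of $\alpha$. It is *internal* to a set $T$ if at least two of its slots are filled from $T$. It *meets* $T$ if $\alpha\cap T\ne\emptyset$. Put

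$$\eta=\frac1{10D},\qquad\delta=\frac{\eta}{2eD^2},\qquad\gamma=\frac{\delta}{6D}.$$

Call $y\in\mathbb C^n$ *spread* if it takes no value on more than $(1-\delta/3)n$ coordinates. Orthogonality refers to the bilinear form $\langle y,\alpha\rangle=\sum_j y_j\alpha_j$.

**Step 1: three properties that hold w.h.p.**

**(P1)** *Every $T$ with $1\le|T|\le\delta n$ has fewer than $\eta K|T|$ internal terms.*

For $|T|=s$, the number of internal terms is a sum of independent indicators. Its mean is at most $Ks\cdot Ds/n+Kn\binom D2(s/n)^2\le KD^2s^2/n$. By Chernoff's bound, for large $K$ the failure probability is at most

$$\sum_{1\le s\le\delta n}\Big[\frac{en}{s}\Big(\frac{s}{2\delta n}\Big)^{\eta K}\Big]^s\le\sum_{1\le s\le\delta n}(s/n)^s=o(1).$$

**(P2)** *For every spread $y$, fewer than $\gamma n$ equations have $\langle y,\alpha\rangle$ constant over their $K$ terms.*

Pair up the terms of each equation to form $K/2$ independent differences. If (P2) fails, some spread vector is orthogonal to all differences from a set $I$ of $\lceil\gamma n\rceil$ equations. Choose among these differences a basis of their span. Every vector orthogonal to this basis is orthogonal to all of them.

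There are at most $2^n(eK)^n$ choices for $I$ and the positions of the basis. Fix one choice, condition on the differences in those positions, and fix a spread vector orthogonal to them, if one exists. Each remaining difference is orthogonal to it with probability at most $(1-\delta/3)n/(n-D+1)\le1-\delta/4$, as one sees by revealing one element last. For large $K$, the failure probability is therefore at most

$$(2eK)^n(1-\delta/4)^{\gamma Kn/2-n}=o(1).$$

**(P3)** *In every equation, the $2K$ listed monomials are distinct. At most one of its terms contains its owner. At most one is shared, meaning that it appears in either batch of another equation. At most $D+1$ meet $B$.*

The first three assertions fail with probability $O(1/n)$ by a union bound, since $D\ge2$. The last fails with probability $O(n(|B|/n)^{D+2})=o(1)$.

**Step 2: removing poorly connected variables.** Let $U_0$ consist of $B$ and all variables contained in fewer than $K$ terms. The number of terms containing a given variable is binomial with mean $KD$, so it is below $K$ with probability at most $e^{-K/4}$. Let $\deg j$ be the number of slots filled by $j$, so that $\mathbb E(\deg j)^2=O(K^2)$. By Markov's inequality, for large $n$,

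$$|U_0|\le2e^{-K/8}n\qquad\text{and}\qquad\sum_j(\deg j)^2\le e^{K/16}n,$$

except with probability $O(K^2e^{-K/16})$, where the implied constant depends only on $D$. Assume these bounds and (P1)–(P3).

Start with $U=U_0$. Call a term *dead* if it has a slot in $U$, and *live* otherwise. As long as some $j\notin U$ fills a slot in at least $K/5$ dead terms, add $j$ to $U$.

The terms counted in such a step are internal to the new $U$, and each term is counted in at most $D$ steps. If $U_0\ne\emptyset$ and the process ran for $|U_0|$ steps, there would be at least $K|U_0|/(5D)=\eta K|U|$ internal terms, contrary to (P1). So it stops with $|U|\le2|U_0|\le\delta n$. By Cauchy–Schwarz, the number of dead terms is at most $2e^{-K/32}n\le\gamma n$.

Let $V=[n]\setminus U$ and $m=|V|$, and let $S'_i$ be the set of live terms of $i\in V$. Every element of $V$ owns more than $4K/5$ live terms and is contained in more than $4K/5$ live terms.

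**Step 3: expansion.** For nonempty $I\subseteq V$, let $\Gamma(I)$ be its out-neighborhood in the digraph of Definition 5. Each live term owned by $I$ meets $\Gamma(I)$, because it differs from another live term of the same size with the same owner. All these terms are internal to $I\cup\Gamma(I)$, so (P1) gives

$$|I\cup\Gamma(I)|>\min\{\delta n,\,8D|I|\}.\tag{4}$$

Say that $i\in V$ *detects* $T\subseteq V$ if $S'_i$ has one term that meets $T$ in exactly one element and another that is disjoint from $T$. We claim:

$$\text{if }1\le|T|\le\delta n/3,\text{ then more than }|T|\text{ equations detect }T.\tag{5}$$

Let $s=|T|$. At least $4Ks/(5D)=8\eta Ks$ live terms meet $T$. By (P1), at least $7\eta Ks$ of them meet it exactly once. These terms have at least $2s$ owners, since otherwise $T$ together with the owners would violate (P1).

Moreover, fewer than $s$ equations of $V$ have all their live terms meeting $T$. Otherwise $s$ such equations, together with $T$, would form a set of size at most $2s$ with at least $4Ks/5$ internal terms. Subtracting the two counts proves (5).

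**Step 4: condition (C1).** Rado's theorem (1942) states that linearly independent vectors can be chosen, one from each of finitely many subspaces, if every $j$ of the subspaces span dimension at least $j$. We apply it after adding one common new direction to all the $H_i$. It then suffices to show

$$\dim\sum_{i\in I}H_i\ge|I|-1\qquad\text{for all nonempty }I\subseteq V.$$

Suppose $|I|<2\gamma n$ and the dimension is less than $|I|$. The sum has a basis of differences, each supported on at most $2D$ coordinates. Hence $|I\cup\Gamma(I)|\le3D|I|\le\delta n$, contradicting (4).

Suppose $|I|\ge2\gamma n$, and let $Y\subseteq\mathbb C^V$ be the orthogonal complement of the sum. Choose $y\in Y$ such that two coordinates of $y$ agree only if they agree on all of $Y$. Extend $y$ by zeros to $[n]$. At least $\gamma n$ equations of $I$ have no dead term, so $y$ is not spread by (P2).

Let $T\subseteq V$ be the set on which $y$ differs from its most frequent value. Then $|T|<\delta n/3$. Every vector of $Y$ is constant on $V\setminus T$, so $\dim Y\le|T|+1$. An equation detecting $T$ has two live terms with different values of $\langle y,\alpha\rangle$, and so lies outside $I$. By (5), $|T|\le m-|I|$. Thus $\dim\sum_{i\in I}H_i=m-\dim Y\ge|I|-1$.

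**Step 5: conditions (C2) and (C3).** Condition (C3) follows from (P3).

Suppose $\Gamma(X)\subseteq X$ for a nonempty proper subset $X$ of $V$. By (4), $|X|>\delta n\ge2\gamma n$. The indicator of $T=V\setminus X$ is orthogonal to $H_i$ for all $i\in X$, so it is not spread, as in Step 4. Since $|T|<(1-\delta)n$, this forces $|T|<\delta n/3$. By (5), some equation in $X$ detects $T$, and hence has an arc into $T$. This contradiction proves strong connectivity.

The set $V$ depends only on the first batch. Each second-batch term of $i\in V$ contains $i$ and lies in $V$ with probability $\binom{m-1}{D-1}/\binom nD\ge2^{-D}/n$. So such a term exists except with probability at most $\exp(-2^{-D-1}K)$. Adding it creates a loop and preserves the other conditions. We now have a core on $V$, which is rigid by Lemma 3.

**Step 6: attaching the remaining equations.** Start with $W=V$. Whenever some $u\notin W\cup B$ has an unshared term $\alpha\subseteq W$, adjoin the equation $\dot x_u=x^\alpha$ and add $u$ to $W$. By Lemma 4, the subsystem remains rigid.

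When this process stops, let $U'=[n]\setminus(W\cup B)\subseteq U$. By (P3), each equation of $U'$ has at least $K-D-2$ unshared terms that avoid $B$. None of them lies in $W$, so all are internal to $U'$. By (P1), $U'$ is empty.

The total failure probability is at most $O(K^2e^{-K/16})+\exp(-2^{-D-1}K)+o(1)$, as required. ∎

### A.5 Proof of Lemma 6

By Lemma 1(a), it suffices to find, for each $E$, one complex point at which $\operatorname{Wr}_E\ne0$. Set the frozen variables equal to $1$. Keep the subsystem on $W$, give the chosen monomial $x^{\alpha(u)}$ of each nonempty equation $u\notin W$ the coefficient $\epsilon$, and set all other coefficients to zero. Substituting $x_u=1+\epsilon y_u$ gives

$$\dot y_u=h_u(x_W)\prod_{v\notin W,\ v\text{ moving}}(1+\epsilon y_v)^{\alpha(u)_v}.$$

This system in $(x_W,y)$ depends polynomially on $\epsilon$. At $\epsilon=0$ it is rigid by Lemma 4, so its field of constants is $F$. The Wronskian of the monomials of degree at most $E$ in $(x_W,y)$ is therefore nonzero at $\epsilon=0$, and hence also at some point with $\epsilon\ne0$.

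For that $\epsilon$, the substitution is an invertible affine change of the moving variables. It preserves the space of polynomials of degree at most $E$, and so changes the Wronskian only by a nonzero factor. ∎

### A.6 Proof of Theorem 3

(a) We first prove the following stronger statement:

$$\text{w.h.p., }S^{\rm top}\text{ is exploring and has the same empty equations as }S.\tag{6}$$

By Lemma 1(a), it implies that $S$ is exploring w.h.p.

Fix a large even $K$. Let $B$ be the set of equations with fewer than $2K$ regular terms, and put $\theta=|B|/n$. All but a fraction $O(1/n)$ of the monomials are regular, so Chernoff's bound gives $P(i\in B)\le e^{-(1-o(1))d}$. By Markov's inequality, w.h.p.

$$\theta\le n^{-(1+\varepsilon/2)/(D+1)}.\tag{7}$$

The irregular terms are independent of $B$. Their expected number in equations of $B$ is $O(de^{-(1-o(1))d})=o(1)$. So w.h.p. every nonempty equation has a regular term.

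Condition on the number of regular terms in each equation, and assume (7). Select at random an ordered list of $2K$ regular terms from each equation outside $B$. Also select one regular term from each equation of $B$ that has any. These selections are within total variation distance $O(n/\binom nD)=o(1)$ of independent uniform monomials. By Lemma 5, they contain a rigid subsystem on $W=[n]\setminus B$, except with probability $e^{-\sigma'K}+o(1)$.

We check the hypotheses of Lemma 6 for the terms selected in $B$.

- The probability that some $h_u$ equals $1$ is at most $n\theta^{D+1}$.
- A given $h_u$ has degree $j\ge1$ with probability $O(\theta^{D-j})$. Another then equals it with probability $O(n^{-j}\theta^{D-j})$. Summing over $j$ and over at most $n^2\theta^2$ pairs gives $O(n\theta^{2D}+\theta^2)$.
- The probability that some $h_u$ equals a term selected outside $B$ is at most $2Kn^2\theta/\binom nD=O(\theta)$.

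All three bounds are $o(1)$ by (7). Lemma 6, applied to $S^{\rm top}$, shows that the event in (6) has probability at least $1-e^{-\sigma'K}-o(1)$. Since $K$ is arbitrary, (6) follows.

Now let $S$ be exploring. Write $z$ for the frozen variables and $w$ for the moving ones. Suppose $\phi=\sum_\beta\phi_\beta(z)w^\beta\in\operatorname{span}\Phi_D$ vanishes on $\tau$ random trajectories. Almost surely, the monomials $w^\beta$ are linearly independent along each trajectory. Every $\phi_\beta$ therefore vanishes at the $\tau$ initial values of $z$.

The polynomial $\phi_0$ has degree at most $D$ and no constant term, so it lies in a space of dimension $\binom{Z+D}{D}-1$. The other $\phi_\beta$ lie in the space of polynomials of degree at most $D-1$, which has dimension $\binom{Z+D-1}{D-1}\le\tau$. On a fixed space of polynomials of dimension at most $\tau$, evaluation at almost every $\tau$-tuple of points is injective. Hence $\phi=0$.

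Conversely, given fewer than $\binom{Z+D}{D}-1$ trajectories, some nonzero $\phi_0(z)$ vanishes at all their initial values, and so on all of them. At least one trajectory is always needed.

(b) The numbers of empty equations and of one-term equations are binomial, with means $(1+o(1))ne^{-d}$ and $(1+o(1))nde^{-d}$. W.h.p. both are at least $ne^{-d}/2$.

Given the sizes $|S_i|$, each one-term equation independently involves only frozen variables with probability at least $(Z/n)^D$. The number of such equations is binomial with mean at least $2^{-D-1}ne^{-(D+1)d}\ge2^{-D-1}n^{\varepsilon}$. So w.h.p. there are two of them, say $u$ and $v$. The moving variables $x_u$ and $x_v$ are affine in time, so $1,x_u,x_v$ are linearly dependent on every trajectory. ∎

### A.7 Proof of Theorem 1

By passing to subsequences, we may assume that $d-\ln n\to c\in[-\infty,\infty]$. The variable $Z$ is binomial with mean $n(1-d/N)^N\to e^{-c}$. In particular, $P(Z=0)\to\exp(-e^{-c})$.

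*The obstruction.* Suppose $D\ge2$ and equation $i$ is empty. Then $x_i^2-x_i(0)x_i$ vanishes on the trajectory, so $f$ is globally unidentifiable. Suppose $D=1$ and $\mathcal O$ occurs. Then $w^\top A=0$ for some $w\ne0$, and $w^\top x-w^\top x_0$ vanishes on the trajectory. In both cases $\mathcal O$ rules out universal identifiability.

If $c=-\infty$, then w.h.p. two variables are frozen. On any trajectory some nontrivial linear combination of them vanishes, so $f$ is globally unidentifiable. From now on assume $c>-\infty$.

*The case $D\ge2$.* By (6) and Lemma 1(b), the probability that $Z=0$ but $S$ is not universally identifiable tends to zero. On a universally identifiable support, global unidentifiability has probability zero. All claims follow.

*The case $D=1$.* We use two classical limits for edge probability $d/n$ (see Frieze and Karoński, 2015):

- For the random bipartite graph on $n+n$ vertices, the probability of having no isolated vertex and the probability of having a perfect matching both tend to $\exp(-2e^{-c})$ (Erdős and Rényi, 1964).
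- The probability that the random digraph on $n$ vertices is strongly connected has the same limit (Palásti, 1966).

A perfect matching excludes $\mathcal O$, and so does strong connectivity. Hence, up to an event of probability $o(1)$, both hold whenever $\mathcal O$ fails. Since $d\to\infty$, w.h.p. there is also a diagonal entry.

A generic matrix $M$ with this support is then invertible and satisfies the hypotheses of Lemma 2. So some $A=CM$, which has the same support, has $n$ eigenvalues that are independent over $\mathbb Q$. In eigencoordinates, distinct monomials are eigenfunctions of $L$ with distinct eigenvalues. Their Wronskian is a nonzero Vandermonde determinant times a monomial, so $\operatorname{Wr}_E\ne0$ for every $E$. By Lemma 1, $S=S^{\rm top}$ is universally identifiable. ∎

### A.8 Proof of Theorem 2

(a) Fix a large $k$, and let $K$ be the largest even integer with $2K+1\le k$. An equation has at least two irregular terms with probability $O(n^{-2})$. So w.h.p. every equation has at least $2K$ regular terms.

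Select $2K$ of them from each equation as in Section A.6, and apply Lemma 5 with $B=\emptyset$. With probability at least $1-e^{-\sigma'K}-o(1)$, there is a rigid subsystem on $[n]$. Lemma 6, applied to $S^{\rm top}$, and Lemma 1(b) then give universal identifiability. For large $k$ we may take $\sigma=\sigma'/3$.

If $k\to\infty$, apply the same argument to random subsets of the $S_i$ of an arbitrarily large fixed size.

(b) Each column of $A$ is zero with probability $(1-k/n)^n\ge n^{-1+\varepsilon-o(1)}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, w.h.p. at least two columns are zero. Every trajectory then lies in the proper linear subspace $\mathbb Rx_0+\operatorname{im}A$, so the system is globally unidentifiable. ∎
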